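# Median-Closed Polynomial Constraints to High Precision in Poly-Log Time with Quasi-Polynomially Many Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel complexity of systems of nonlinear constraints on $n$ bounded real variables. Each constraint is a closed set, described by polynomial inequalities in a bounded number of variables, that contains the coordinatewise median of any three of its points. Convex constraints in two variables, monotone relations between two variables, and constraints on a single variable all have this median property. Let $N$ be the length of the system, with polynomials written densely, plus the number $L$ of bits of precision. We give a deterministic algorithm that either determines that the system is infeasible or finds a point within $2^{-L}$ of every constraint. It takes $(\log N)^{O(1)}$ time on $N^{O(\log n)}$ processors, so poly-log space also suffices. A polynomial objective in a fixed number of variables can be minimized to the same precision within the same bounds.

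Two converses are proved. If any one closed, bounded, semialgebraic relation without the median property is added to the linear two-variable inequalities, the problem becomes P-hard. Under the Exponential Time Hypothesis, no algorithm for our class does $N^{o(\log N)}$ work, even when all constraints but one are linear.

## 1. Introduction

Linear programming is hard for P [9]. Lueker, Megiddo and Ramachandran [18], building on Nelson [21] and Shostak [24], found an exception: linear inequalities with two variables each can be solved in poly-log time with quasi-polynomially many processors. Their algorithm repeatedly composes and intersects convex polygons. In this paper we determine how far the exception extends. It turns out to require neither linearity nor convexity.

A *constraint* has the form $(x_{i_1},\dots,x_{i_k})\in R$, where $R\subseteq[-1,1]^k$ is closed and $k$ is bounded by a constant. The relation $R$ is *semialgebraic*: it is given by a Boolean combination of inequalities between integer polynomials, written densely. Larger ranges for the variables can be handled by scaling. A *$\delta$-solution* of a system is a point of $[-1,1]^n$ at which every constrained tuple is within $\delta$ of its relation, in the maximum norm.

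Throughout, $\delta=2^{-L}$ with $L\ge1$, $n\ge2$, and $N$ is $L$ plus the length of the system. Time and processors are counted in bit operations. The *weak feasibility problem* is to answer "yes" if the system has a solution and "no" if it has no $\delta$-solution. We allow a tolerance because exact feasibility, already for the convex constraints $(x_{i+1}-x_i)^2\le a_i$, includes the comparison of a sum of square roots with a rational number.

A relation is *median-closed* if it contains the coordinatewise median of any three of its points. Every subset of the line is median-closed. Among three points of the plane, one dominates their median in both coordinates. Hence $g(x,y)\le0$ is median-closed whenever $g$ is nondecreasing in both variables. Reflections of the axes and intersections preserve the property. So it holds for every closed convex set in the plane, and for the graph of every monotone function.

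We begin by showing that no other relation can be admitted.

**Proposition 1.1.** *Let $R\subseteq[-1,1]^k$ be a fixed closed semialgebraic relation that is not median-closed. Weak feasibility for systems built from $R$ and linear two-variable inequalities is P-hard under NC reductions.*

**Proof:** Let $z\notin R$ be the median of three points of $R$. Each of the $2k$ conditions $\pm r_j\ge\pm z_j$ holds at two of the three points. Thus any two conditions can be met in $R$, but not all of them. Choose a minimal unsatisfiable subfamily
$$\rho_j(r)\ge\theta_j\qquad(j=1,\dots,q),$$
where each $\rho_j$ is a coordinate or its negative, $\theta_j\le1$, and $q\ge3$. By compactness the family stays minimally unsatisfiable when the $\theta_j$ are lowered slightly, so we may take them rational. For $t\ge0$ let
$$\psi(t)=\max\{\rho_q(r)\mid r\in R,\ \rho_j(r)\ge\theta_j-t\text{ for }j<q\}.$$
This function is bounded and semialgebraic, so it is differentiable at all but finitely many points. After lowering $\theta_1,\dots,\theta_{q-1}$ by a common small rational amount, we may therefore assume that $\psi(t)\le\psi(0)+c_1t$ for all $t\ge0$. The number $\psi(0)$ is algebraic and less than $\theta_q$. A rational $\beta\in[\psi(0)-\delta,\psi(0)]$ can be computed in NC [20].

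It is P-complete to decide whether a goal is derivable from axioms by rules $A\wedge B\to C$ [7]. Give each atom $A$ a variable $w_A$. Require $w_A\le0$ for the axioms and $w_A\ge1$ for the goal. For each rule take a new tuple $r\in R$ and require
$$\rho_1(r)\ge\theta_1-2w_A,\qquad \rho_2(r)\ge\theta_2-2w_B,$$
$$\rho_j(r)\ge\theta_j\quad(2<j<q),\qquad \rho_q(r)\ge\beta+(\theta_q-\beta)w_C .$$

Suppose the goal is not derivable. Set $w=0$ on derivable atoms and $w=1$ on the others. If $w_C=0$, a point attaining $\psi(0)$ serves as $r$. If $w_C=1$, one of the first two conditions is void, and minimality supplies $r$. So the system is feasible.

Conversely, in a $\delta$-solution some point of $R$ meets the conditions of the rule up to $5\delta$. With $w=\max(w_A,w_B,\delta)$ we get
$$\beta+(\theta_q-\beta)w_C-5\delta\le\psi(7w)\le\beta+\delta+7c_1w .$$
Hence $w_C\le c_2w$ for a constant $c_2\ge1$. If there are $s$ atoms, every derivable atom has $w_A\le c_2^s\delta$. For a suitable $L=O(s)$ this is less than $1-\delta$, so the goal is not derivable. ∎

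For median-closed systems we consider three questions.

(i) **Solving constraints.** We find a $\delta$-solution, or determine that no exact solution exists, in $(\log N)^{O(1)}$ time with $N^{O(\log n)}$ processors (Theorem 5.2). Together with Proposition 1.1, this classifies all families of constraints, in the sense above, that include the linear two-variable inequalities. Unless all of P has such algorithms, a family has one if and only if its relations are median-closed.

(ii) **Optimization.** The same bounds hold for minimizing, to within $\delta$, a polynomial in a fixed number of the variables (Theorem 6.1). If the constraints are also convex, any linear objective can be minimized to inverse-polynomial additive error in poly-log time with quasi-polynomially many processors. The constraints are still met to within $\delta$ (Theorem 6.2).

(iii) **The number of processors.** Under the Exponential Time Hypothesis, the logarithmic exponent is necessary, even for sequential algorithms. One nonconvex quadratic inequality is enough to force it (Theorem 7.2).

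Several special cases were known to be tractable sequentially. Convex systems yield to the ellipsoid method [13]. Bodirsky and Mamino [3] gave a polynomial-time algorithm for median-closed constraints that are piecewise linear. They also showed that adding any other piecewise linear relation to that whole class makes it NP-hard.

For general median-closed constraints one can restrict the variables to a grid and solve a 2-CNF formula, as is done for integer programs in [14]. That formula has size exponential in $L$. We know of no earlier subexponential algorithm for the full class, even a sequential one, and of no earlier poly-log algorithm even for convex quadratic two-variable constraints.

The method of [18] meets three obstacles here.

First, eliminating the variables along a path of quadratic constraints produces exponential degree. This growth underlies Kung's theorem [17] that exact evaluation of nonlinear rational recurrences admits only constant speedup. In Section 3 we trade degree for additional pieces after every round of composition.

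Second, a loop may exclude many separate intervals of values, and a bound may have to cross a long sequence of them. In Section 4 we reduce this to reachability.

Third, the center of the bounding box need not be feasible. In Section 5 we combine partial solutions in another way.

## 2. Preliminaries

We use the following facts from real algebra. Precision is given in unary, and "NC" refers to the length of the input of the particular call.

**Theorem 2.1** (Renegar [23], Neff [20]). *The following can be done in NC.*

(a) *Given a prenex first-order formula over the reals, with a fixed number of variables and densely written integer polynomials, find an equivalent quantifier-free formula.*

(b) *Approximate all complex roots of a nonzero integer polynomial in one variable.*

It follows that we can approximate a point of a nonempty compact set defined as in (a). Project the set onto the first axis. The least point of the projection is a root of one of its defining polynomials. By (b) and (a), find a short rational interval that meets the projection. Restrict the first coordinate to this interval and proceed to the next one.

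We now pass from constraints to a graph. Its vertex set $V$ consists of the $2n$ *literals* $\pm x_i$. We write $x_v$ for the value of the literal $v$, and $\bar v$ for its negative. We may assume that no relation is empty.

Consider a constraint $R$ and an ordered pair $\rho,\rho'$ of its signed coordinates, possibly equal or opposite. Let $u,v$ be the corresponding literals. Create an *edge* $(u,v,D)$, where
$$D=\{(s,s')\mid s\le\rho(r)\text{ and }s'\le\rho'(r)\text{ for some }r\in R\}.$$
The reverse of every edge is thus also an edge. Put $D^t=D+(t,t)$. The next lemma is a metric form of a standard property of majority operations [1].

**Lemma 2.2.** *A point $x\in[-1,1]^n$ is a $t$-solution of a median-closed system if and only if $(x_u,x_v)\in D^t$ for every edge $(u,v,D)$.*

**Proof:** Let $z$ be the tuple constrained by $R$, and consider the conditions $\rho(r)\ge\rho(z)-t$ on $r\in R$. They have a common solution exactly when $z$ is within $t$ of $R$. The edge conditions say that any two have a common solution.

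Suppose that any $q-1\ge2$ of the conditions have one, and consider $q$ of them. For $j=1,2,3$ choose $r^j\in R$ satisfying all of these except possibly the $j$th. Each condition holds at two of the three points, and hence at their median. The lemma follows by induction. ∎

From now on $t=\delta/2$ and $\Lambda=4/t$. For an edge $(u,v,D)$ arising from $R,\rho,\rho'$, define
$$h(s)=\max_{r\in R}\ \bigl\{\rho'(r)+t-\Lambda\max(0,\ s-\rho(r)-t)\bigr\}.$$
Let $f$ be $-h$ truncated to $[-1,2]$, and regard $f$ as a map from $u$ to $\bar v$.

For any literals $u,v$, let $f_{uv}$ be the maximum of the constant $-1$ and all the maps from $u$ to $v$. If $u=v$, include in this maximum the identity truncated to $[-1,2]$. Each $f_{uv}:\mathbb R\to[-1,2]$ is nondecreasing and $\Lambda$-Lipschitz. Applying Theorem 2.1 to each edge gives a quantifier-free formula of length $N^{O(1)}$ for the graph of $f_{uv}$.

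Call a vector $l\in\mathbb R^V$ *stable* if $l_v\ge f_{uv}(l_u)-t$ for all $u,v$. We do not require $l_{\bar v}=-l_v$.

**Lemma 2.3.** (a) *Every $t$-solution satisfies $x_v\ge f_{uv}(x_u)$ for all $u,v$.*

(b) *If $l\in[-1,1]^V$ is stable, then $(l_u,-l_{\bar v})\in D^\delta$ for every edge $(u,v,D)$.*

**Proof:** If $(x_u,x_v)\in D^t$ then $h(x_u)\ge x_v$. This gives (a).

For (b), we have $f(l_u)\le l_{\bar v}+t<2$, so $-h(l_u)\le l_{\bar v}+t$. Thus for some $r\in R$,
$$-l_{\bar v}\le\rho'(r)+2t-\Lambda\max(0,\ l_u-\rho(r)-t).$$
In particular $-l_{\bar v}\le\rho'(r)+2t$. The subtracted term is at most $2+2t<\Lambda t$, so also $l_u\le\rho(r)+2t$. ∎

## 3. Operations on tables

Fix $\eta=2^{-q}$, where $q$ will be chosen in Section 4. The multiples of $\eta$ are *grid points*, and $\lfloor x\rfloor$ denotes the largest grid point not exceeding $x$. A *grid interval* is an interval $[a,b)$ between grid points. Let $I=[-4,4)$.

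A *table* is a nondecreasing function $T:I\to I$, given by a partition of $I$ into grid intervals called *pieces*. On the piece $[a,b)$ it is a polynomial in $(x-a)/(b-a)$ of degree $O(q)$, with dyadic coefficients of $O(q)$ bits. The constants here are absolute. We say that $T$ *rounds* $h$ if
$$h(\lfloor x\rfloor)-\eta\le T(x)\le h(x)\qquad(x\in I).$$

In the next lemma, the degree and coefficient length of the input affect only the number of pieces of the output. Subdividing according to the distance from complex singularities is an idea of Yomdin [25]. Omitted values are used for a related purpose by Binyamini and Novikov [2].

**Lemma 3.1.** *Let $h:I\to[-2,2]$ be nondecreasing. Suppose $I$ is divided into $K$ grid intervals, on each of which $h$ is continuous and its graph is given by a quantifier-free formula of length at most $s$. Then a table with $K(sq)^{O(1)}$ pieces that rounds $h$ can be computed in NC.*

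**Proof:** Consider one of the $K$ intervals, $J$.

*Singularities.* The graph of $h$ has no interior, so over $J$ it lies in the zero set of the product of the nonzero polynomials in the formula. Take the square-free part of this product over $\mathbb Q(x)$, clear denominators, and remove any factors $y\pm4$. This is an NC computation with determinants [5]. Call the result $P(x,y)$. Then $P(x,h(x))=0$ at all but finitely many points of $J$, and by continuity at all of them.

Let $Z$ be the set of complex roots of the nonzero polynomial
$$\operatorname{Res}_y(P,\partial P/\partial y)\cdot P(x,4)\cdot P(x,-4).$$
Then $|Z|=s^{O(1)}$, and $Z$ includes the roots of the leading coefficient of $P$ in $y$.

On a disc that is centered in $J$ and avoids $Z$, the roots of $P(x,\cdot)$ form holomorphic functions with disjoint graphs. Since $h$ is continuous, one of them extends $h$. This extension omits the values $\pm4$ and has modulus at most $2$ at the center. By Schottky's theorem, it is bounded by an absolute constant $c$ on the concentric disc of half the radius.

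*Subdivision.* Approximate the real part of each point of $Z$ by a grid point, with error at most $\eta$. Let $Z'$ consist of these points and the ends of $J$. Call a dyadic grid interval in $J$ *admissible* if it has length $\eta$, or if its distance from $Z'$ is at least $128$ times its length.

The maximal admissible intervals partition $J$. Each lies within a constant times its own length of $Z'$, since its parent is not admissible. So there are $O(|Z'|)$ of each length and $O(q|Z'|)$ in all, and they can be listed in parallel. These are our pieces.

On each piece of length $\eta$, replace $h$ by its value at the left end. The resulting function $h^\flat$ is nondecreasing on $I$, and $h(\lfloor x\rfloor)\le h^\flat(x)\le h(x)$.

*Approximation.* Put $\kappa=\eta^2/32$. On a longer piece $[a,b)$, the function $g(\xi)=h(a+\xi(b-a))$ extends holomorphically to $|\xi|\le32$, where it is bounded by $c$. Let $G$ be its Taylor polynomial of degree $d-1$. By Cauchy's estimates, $g-G$ and $g'-G'$ are $O(d\,32^{-d})$ on $[0,1]$.

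Compute $g(j/d)$ for $0\le j<d$ with error at most $32^{-d}$, and let $p$ interpolate the computed values. The absolute values of the coefficients of the $j$th Lagrange basis polynomial sum to at most
$$\frac{(2d)^{d-1}}{j!\,(d-1-j)!}\le(4e)^d .$$
Applying this to $p-G$ shows that $p-g$ and $p'-g'$ are $O(2^{-d})$ on $[0,1]$. With $d=O(q)$, and coefficients rounded to $O(q)$ bits, both errors are at most $\kappa/2$. Then $p(\xi)+\kappa\xi/2$ is nondecreasing and within $\kappa$ of $g$. On a piece of length $\eta$ we use a constant within $\kappa$ of $h^\flat$.

*Joining the pieces.* On each piece $[a,b)$, add the constant $2\kappa a/\eta-\eta/2$. These constants increase by at least $2\kappa$ from one piece to the next, so the resulting function $T$ is nondecreasing on all of $I$. They lie in $[-3\eta/4,-\eta/4]$, so $h^\flat-\eta\le T\le h^\flat$. ∎

**Lemma 3.2.** *For each $w\in V$, let $S_w$ and $T_w$ be tables with at most $K$ pieces and values in $[-2,2]$. A table with $K(nq)^{O(1)}$ pieces that rounds $h=\max_wS_w\circ T_w$ can be computed in NC.*

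**Proof:** For each $w$ and each breakpoint $b$ of $S_w$, find the least grid point $a$ with $T_w(a)\ge b$, taking $a=4$ if there is none. It suffices to test the ends of the pieces of $T_w$ and the grid points next to the roots of $T_w-b$. Cut $I$ at $a-\eta$ and $a$. Also cut at all breakpoints of all the $T_w$. This gives $O(nK)$ intervals.

Because $T_w$ is monotone, it maps each of these intervals that is longer than $\eta$ into a single piece of $S_w$. On such an interval, $h$ is the maximum of $2n$ polynomials of degree $O(q^2)$. It is continuous there and has a formula of length $(nq)^{O(1)}$.

On each interval of length $\eta$, replace $h$ by its value at the left end. This keeps $h$ monotone, does not increase it, and does not change it at grid points. Now apply Lemma 3.1. ∎

The bound on the number of pieces is linear in $K$, which is what allows the lemma to be iterated.

## 4. Propagating bounds

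Let $M=2^k$ be the least power of two with $M\ge2n$, and put $A=\Lambda^M$. For a walk $p$ in the complete digraph on $V$, loops included, let $f_p$ be the composition of the functions $f_{uv}$ along $p$. If $p$ has at most $M$ arcs, then $f_p$ is nondecreasing and $A$-Lipschitz.

Let $F_{uv}$ be the maximum of $f_p$ over all walks from $u$ to $v$ with exactly $M$ arcs. Since $f_{vv}(s)\ge s$ for $s\le2$, we also have $F_{uv}(s)\ge f_p(s)$ for $s\le2$ and every shorter walk $p$ from $u$ to $v$, including the empty walk when $u=v$. By Lemma 2.3, every $t$-solution satisfies $x_v\ge F_{uv}(x_u)$.

We approximate these functions by the doubling scheme of [18, 21].

> **procedure** BuildTables;
> **begin**
>  **for** all $u,v\in V$ **pardo** $T_{uv}\leftarrow$ a table rounding $f_{uv}$;
>  **for** $j\leftarrow1$ **to** $k$ **do**
>   **for** all $u,v\in V$ **pardo** $T_{uv}\leftarrow$ a table rounding $\max_wT_{wv}\circ T_{uw}$;
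> **end**;

After round $j$, the tables lie below the exact maxima over walks with $2^j$ arcs. The shortfall is at most $\varepsilon_j$, where $\varepsilon_0=(A+1)\eta$ and $\varepsilon_{j+1}=(A+1)(\varepsilon_j+\eta)$. Hence at the end
$$F_{uv}-\varepsilon\le T_{uv}\le F_{uv},\qquad\text{where }\varepsilon=(4A)^{k+1}\eta. \tag{1}$$
Choose $q=O(nL\log n)$ so that $6A^3\varepsilon\le t$. All tables then have values in $[-2,2]$, as Lemma 3.2 requires. Each round multiplies the number of pieces by $N^{O(1)}$. So the tables have $N^{O(\log n)}$ pieces, and the procedure takes $(\log N)^{O(1)}$ time on $N^{O(\log n)}$ processors.

It remains to account for longer walks. Call a grid point $a\in I$ *bad* for the literal $z$ if $T_{zz}(a)\ge a+\eta$. In that case no $t$-solution has $x_z\in[a,a+\eta)$, since it would satisfy $x_z\ge T_{zz}(x_z)\ge a+\eta$.

A *gap* is a triple $(z,b,c)$ such that $b,b+\eta,\dots,c-\eta$ is a maximal run of bad points for $z$. By (1), $c\in[-2,2]$. Every $t$-solution with $x_z\ge b$ has $x_z\ge c$. Each piece of $T_{zz}$ contributes $O(q)$ gaps, which can be found by approximating roots.

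A *bound* is a pair $(u,a)$ with $a\in[-2,2]$, standing for $x_u\ge a$. It *triggers* the gap $(z,b,c)$ if $T_{uz}(a)\ge b$. For a nonempty finite set $S$ of bounds, let $S^*$ be the least superset of $S$ that contains $(z,c)$ whenever one of its members triggers $(z,b,c)$. Define $l^S_v$ to be the largest of the following numbers:
$$-1;\qquad a\ \text{ for }(v,a)\in S;\qquad T_{uv}(a)\ \text{ for }(u,a)\in S^*. \tag{2}$$

**Lemma 4.1.** (a) *Every $t$-solution that obeys the bounds in $S$ satisfies $x_v\ge l^S_v$ for all $v$.*

(b) *The vector $l^S$ is stable.*

**Proof:** Part (a) holds because each deduction above is valid for $t$-solutions.

For (b), write $l=l^S$ and $m_v=\max_{(u,a)\in S^*}F_{uv}(a)$. By (1), $m_v-\varepsilon\le l_v\le m_v$. Fix $v$, and let $m_v=f_p(a)$, where $(u,a)\in S^*$ and $p$ is a walk from $u$ to $v$ with $M$ arcs. We claim that some walk with *fewer* than $M$ arcs, starting from a bound in $S^*$, reaches $v$ with value at least $m_v-5A^2\varepsilon$.

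Since $M\ge|V|$, we can write $p=p_1p_2p_3$, where $p_2$ is a nonempty closed walk at some literal $z$. Let $a_1=f_{p_1}(a)$ and $a_2=f_{p_2}(a_1)$. If $a_2\le a_1+5A\varepsilon$, the walk $p_1p_3$ proves the claim.

Otherwise, consider any grid point $g$ in $[a_1-2\varepsilon,\ a_2-4A\varepsilon]$. It is bad for $z$, because
$$T_{zz}(g)\ge f_{p_2}(g)-\varepsilon\ge a_2-2A\varepsilon-\varepsilon\ge g+\eta .$$
So all these points belong to one gap $(z,b,c)$, with $b\le a_1-\varepsilon$ and $c\ge a_2-4A\varepsilon$. As $T_{uz}(a)\ge a_1-\varepsilon$, the gap is triggered, and $(z,c)\in S^*$. Now $f_{p_3}(c)\ge m_v-4A^2\varepsilon$, which proves the claim.

Extend the walk of the claim by an arc $(v,w)$. It still has at most $M$ arcs, so $m_w\ge f_{vw}(m_v)-5A^3\varepsilon$. Therefore
$$l_w\ge f_{vw}(l_v)-6A^3\varepsilon\ge f_{vw}(l_v)-t.\qquad∎$$

Let $J$ be a nonempty set of variables whose size is bounded by a constant. For $a\in[-1,1]^J$, let $S(a)$ consist of the bounds $x_j\ge a_j$ and $-x_j\ge-a_j$ for $j\in J$. Call $a$ *consistent* if $l=l^{S(a)}$ satisfies $l_v+l_{\bar v}\le0$ for all $v$. Define
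$$G_J=\{a\in[-1,1]^J\mid\text{every }a'\in[-1,1]^J\text{ with }\|a'-a\|_\infty<t\text{ is consistent}\}.$$

**Lemma 4.2.** *The set $G_J$ is compact and contains the projection of every exact solution. A quantifier-free formula for it can be computed in $(\log N)^{O(1)}$ time on $N^{O(\log n)}$ processors. If it is nonempty, a rational consistent point can be computed within the same bounds.*

**Proof:** The set is obtained from the cube by removing open balls, so it is compact. Moving an exact solution by less than $t$ inside the cube gives a $t$-solution, whose projection is consistent by Lemma 4.1(a).

Form a digraph on the gaps, with an arc from $(z,b,c)$ to each gap triggered by $(z,c)$, and compute its transitive closure. A gap contributes a bound to $S(a)^*$ exactly when it is reachable from a gap triggered by $S(a)$. This is a disjunction of conditions $T_{uz}(\pm a_j)\ge b$.

Consistency says that for every possible term of (2) for $v$, and every possible term for $\bar v$, either one of them is absent or their sum is at most $0$. Splitting into cases according to the pieces of the tables gives a quantifier-free formula in $a$ of length $N^{O(\log n)}$. Theorem 2.1 now yields a formula for $G_J$, and a rational point of the cube within $t/2$ of $G_J$. Such a point is consistent. ∎

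## 5. Computing a feasible solution

A consistent point $a\in[-1,1]^J$, with $l=l^{S(a)}$, determines a nonempty box
$$\{x\mid l_v\le x_v\le-l_{\bar v}\text{ for all }v\}\subseteq[-1,1]^n .$$
Throughout this box, $x_j=a_j$ for $j\in J$. Let $\pi_a$ be the map that truncates each coordinate to its range in the box. Say that a point $x$ *meets* the edge $(u,v,D)$ if $(x_u,x_v)\in D^\delta$.

The maps $\pi_a$ play the role of the partial assignments in the parallel 2-CNF algorithm of Cook and Luby [8].

**Lemma 5.1.** *For every $x\in[-1,1]^n$, the point $\pi_a(x)$ meets all edges that $x$ meets. It also meets all edges that involve a variable of $J$.*

**Proof:** Let $y=\pi_a(x)$ and consider an edge $(u,v,D)$. If $y_u=l_u$, then $(y_u,y_v)\le(l_u,-l_{\bar v})$. The latter point is in $D^\delta$ by Lemmas 4.1(b) and 2.3(b), and $D^\delta$ is closed downward. So $y$ meets the edge. If $y_v=l_v$, the same argument applies to the reverse edge. One of these cases occurs whenever the edge involves a variable of $J$.

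In the remaining case neither literal was raised by the truncation. Thus $(y_u,y_v)\le(x_u,x_v)$, and $y$ meets the edge if $x$ does. ∎

The algorithm computes $G_{\{i\}}$ for all $i$ in parallel. If one of these sets is empty, the system has no solution. Otherwise it finds a rational consistent value $a_i$ for each variable separately, and returns
$$\pi_{a_1}\circ\pi_{a_2}\circ\cdots\circ\pi_{a_n}(0).$$
This point meets every edge by Lemma 5.1, so it is a $\delta$-solution by Lemma 2.2. In each coordinate, a composition of two truncations is again a truncation to an interval, possibly a single point. The composition can therefore be formed in $O(\log n)$ rounds. We have proved our main result.

**Theorem 5.2.** *Given a system of closed, median-closed, semialgebraic constraints of bounded arity on $[-1,1]^n$, a deterministic algorithm either reports correctly that it has no solution or returns a rational $2^{-L}$-solution. The algorithm takes $(\log N)^{O(1)}$ time on $N^{O(\log n)}$ processors.*

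By the simulation of parallel time by sequential space [4], the task can also be done in $(\log N)^{O(1)}$ space. For piecewise linear constraints the tolerance can be removed.

**Corollary 5.3.** *If, in addition, all defining polynomials are linear, exact feasibility can be decided within the same bounds.*

**Proof:** Each relation is a union of polytopes, namely the closures of its nonempty sign cells. A $\delta$-solution selects one polytope for each constraint and violates the resulting linear system by at most $2^{O(N_0)}\delta$, where $N_0$ is the length of the system. By Cramer's rule, the least possible maximum violation of such a linear system is either zero or at least $2^{-N_0^{O(1)}}$. So for a suitable $L=N_0^{O(1)}$, a $\delta$-solution exists only if an exact solution does. ∎

## 6. Optimization problems

In this section the system is as in Theorem 5.2 and is assumed feasible. We write OPT for the minimum of the objective over its exact solutions. The length of the objective is included in $N$.

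**Theorem 6.1.** *Let $\phi$ be a densely written integer polynomial in a fixed number of the variables. A $\delta$-solution $x$ with $\phi(x)\le\mathrm{OPT}+\delta$ can be computed in $(\log N)^{O(1)}$ time on $N^{O(\log n)}$ processors.*

**Proof:** Let $J$ be the set of variables of $\phi$. By Lemma 4.2, the minimum of $\phi$ on $G_J$ is at most OPT. The minimizers form a compact set defined with a fixed number of variables, and $\phi$ is $2^{O(N)}$-Lipschitz on the cube. Approximating a minimizer to $O(N)$ bits within the cube gives a rational consistent point $a$ with $\phi(a)\le\mathrm{OPT}+\delta$. Apply $\pi_a$ to the point from Theorem 5.2. By Lemmas 5.1 and 2.2 the result is a $\delta$-solution, and it agrees with $a$ on $J$. ∎

Exact minimization of a general linear objective is P-complete even for linear two-variable constraints [18]. With convex constraints we can still obtain an inverse-polynomial error in the objective, without weakening the precision $\delta$ in the constraints. We treat $x_i$ and $-x_i$ as independent and then average, as in [14].

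**Theorem 6.2.** *Suppose that the relations are also convex. Given $c\in\mathbb Q^n$ with $\|c\|_1\le1$ and an integer $E\ge1$, a $\delta$-solution with $c\cdot x\le\mathrm{OPT}+3/E$ can be computed in $(\log NE)^{O(1)}$ time on $(NE)^{O(\log NE)}$ processors.*

**Proof:** Round the entries of $c$ toward zero to multiples of $1/(nE)$. This changes the objective by at most $1/E$ on the cube, so it suffices to reach error $1/E$ for the rounded objective.

A *node* is a bound $(u,a)$ in which $a\in[-1,1]$ is a multiple of $1/E$. Compute $l^{u,a}=l^{\{(u,a)\}}$ for every node. Call a set $U$ of nodes *closed* if the following hold.

(i) It contains all nodes $(u,-1)$.

(ii) It contains no node for which $l^{u,a}$ has a coordinate greater than $1$.

(iii) With $(u,a)$, it contains every node $(v,b)$ such that $b\le l^{u,a}_v$.

Put $U_v=\max\{b\mid(v,b)\in U\}$, and define the cost of $U$ to be $\sum_ic_i(U_{x_i}-U_{\bar x_i})/2$. This is a sum of node weights $\pm c_i/(2E)$. For an optimal solution $x^*$, the set $\{(u,a)\mid a\le x^*_u\}$ is closed by Lemma 4.1(a). Its cost is at most $c\cdot x^*+1/(2E)$.

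Conversely, let $U$ be closed, and let $l$ be the coordinatewise maximum of the $l^{u,a}$ over $U$. A maximum of stable vectors is stable. Moreover $l\in[-1,1]^V$ and $U_v\le l_v<U_v+1/E$. Set $x_v=(l_v-l_{\bar v})/2$.

For an edge $(u,v,D)$, Lemma 2.3(b) applied to it and to its reverse puts both $(l_u,-l_{\bar v})$ and $(-l_{\bar u},l_v)$ in the convex set $D^\delta$. Their midpoint is $(x_u,x_v)$. So $x$ is a $\delta$-solution, and $c\cdot x$ exceeds the cost of $U$ by at most $1/(2E)$.

Finding a closed set of least cost is a minimum cut problem [22], here with integer capacities $(nE)^{O(1)}$ after scaling. That problem reduces in NC to finding bipartite perfect matchings [16]. On graphs of size $s$, these can be found deterministically in poly-log time with $s^{O(\log s)}$ processors [10]. ∎

## 7. The number of processors

Envelopes of path functions can have $n^{\Omega(\log n)}$ pieces even in the linear case [6, 11, 12, 19]. Such bounds apply only to algorithms that construct the envelopes. We now prove a conditional bound for all algorithms. The Exponential Time Hypothesis [15] asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{c\nu})$.

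We adapt the three-copy recursion of Carstensen [6], Mulmuley and Shah [19], and Gajjar and Radhakrishnan [12]. Our weights make the shortest path compute a squared distance exactly. The notation of this section is independent of Sections 2–6.

Let $b=2^k$, $S=kb$ and $\beta=1/(64S)$. For a digit string $d\in\{0,\dots,b-1\}^k$ and a real $x$, put
$$X_i=\sum_{j\le i}d_j\beta^j,\qquad e_i=x-X_i .$$
The numbers $X_k$ are *codewords*. Let $X^*\le1/64$ be the largest one.

We define acyclic graphs $H_i(\lambda)$ with entries $0,\dots,S$ and exits $0,\dots,S$. Arc costs are affine in $x$. The *value* of a path from an entry to an exit is $x^2$ plus its cost.

In $H_0(\lambda)$, entry $s$ is joined to exit $s$ at cost $\lambda sx$. The graph $H_i(\lambda)$ consists of
$$\tfrac14H_{i-1}(4\lambda+4\beta^i),\qquad\tfrac12H_{i-1}(-4\beta^i),\qquad\tfrac14H_{i-1}(4\beta^i)$$
in series, where the fractions scale the costs. For $0\le c<b$ the copies are linked as follows, whenever the endpoints exist.

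- Exit $s$ of the first copy is joined to entry $s+c$ of the second at cost $\frac12c^2\beta^{2i}-\lambda sc\beta^i$.
- Exit $s$ of the second copy is joined to entry $s-c$ of the third at cost $\frac12c^2\beta^{2i}$.

These arcs receive the label $(i,c)$. A path *follows* $d$ if all its labels have the form $(j,d_j)$.

**Lemma 7.1.** (a) *A path in $H_i(\lambda)$ that starts at entry $s$ and follows $d$ ends at exit $s$ and has value $e_i^2+\lambda se_i$. Such a path exists if $s\le(k-i)b$.*

(b) *If $|\lambda|\le8\beta^{i+1}$ and $|e_i|\le\beta^i/8$, every path from entry $s$ to an exit that does not follow $d$ has value at least $e_i^2+\lambda se_i+\beta^{2i}/4$.*

**Proof:** We use induction on $i$; the case $i=0$ is immediate. The three scale factors sum to $1$. So the value of a path is the weighted sum of the values of its three subpaths, plus the costs of its two links.

Suppose that all three subpaths follow $d$, and that the links have labels $(i,c)$ and $(i,c')$. The subpaths start at entries $s$, $s+c$ and $s+c-c'$. By induction, the value is
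$$\tfrac12(e_{i-1}-c\beta^i)^2+\tfrac12(e_{i-1}-c'\beta^i)^2+\lambda s(e_{i-1}-c\beta^i). \tag{3}$$
Taking $c=c'=d_i$ gives the exit and the value in (a). Existence follows because $s+d_i\le(k-i+1)b$.

Under the hypotheses of (b), $|\lambda s|\le\beta^i/8$. Write $c=d_i+j$ and $c'=d_i+j'$. Then (3) exceeds $e_i^2+\lambda se_i$ by at least
$$\beta^{2i}\left(\tfrac12j^2-\tfrac14|j|+\tfrac12j'^2-\tfrac18|j'|\right).$$
This is at least $\beta^{2i}/4$ unless $j=j'=0$.

Finally, suppose that some subpath does not follow $d$. The three parameters are at most $8\beta^i$ in absolute value, and $|e_{i-1}|\le b\beta^i\le\beta^{i-1}/8$. So the induction hypothesis applies. Each subpath has value at least $-8Sb\beta^{2i}$, and for one of them this bound improves by $\beta^{2i-2}/4$. The links cost at least $-b\beta^{2i}/8$. The total value is therefore at least
$$(256S^2-9Sb)\beta^{2i}\ge\beta^{2i},$$
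whereas $e_i^2+\lambda se_i\le\beta^{2i}/32$. ∎

**Theorem 7.2.** *Under the Exponential Time Hypothesis, weak feasibility for median-closed systems cannot be solved in sequential time $N^{o(\log N)}$. This holds even for systems of linear two-variable inequalities together with one inequality $z\ge x-\varepsilon x^2$, where $0<\varepsilon<1/2$.*

**Proof:** The quadratic constraint is median-closed, since $x-\varepsilon x^2$ is increasing on $[-1,1]$.

Take a 3-CNF formula with $\nu$ variables and no repeated clauses, and let $k=\lceil\sqrt\nu\,\rceil$. Divide the variables into $k$ blocks of $k$, padding if necessary. Assignments then correspond to digit strings $d$.

A *test* consists of a subgraph of some $H_i(0)$, a shift $\mu$ and a threshold $\tau$. The *slack* at $x$ of a path from entry $0$ to an exit is its value at $x-\mu$, minus $\tau$. Put $\sigma=\beta^{2k}/16$. There are two kinds of tests.

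*Clause tests.* For each clause, delete from $H_k(0)$ every arc whose label $(i,c)$ is such that giving block $i$ the value $c$ satisfies the clause. Take $\mu=0$ and $\tau=\beta^{2k}/4$.

At the codeword of an assignment that satisfies the clause, all slacks are nonnegative by Lemma 7.1(b). Within $\beta^k/4$ of the codeword of an assignment that falsifies it, some slack is at most $-\sigma$ by Lemma 7.1(a).

*Spacing tests.* For $1\le i\le k$ and $0\le c\le b-2$, let
$$\alpha=c\beta^i+(b-1)\sum_{i<j\le k}\beta^j,\qquad\alpha'=(c+1)\beta^i .$$
The pairs of consecutive codewords are exactly the pairs $X_{i-1}+\alpha,\ X_{i-1}+\alpha'$. Use the graph $H_{i-1}(0)$ with $\mu=(\alpha+\alpha')/2$ and $\tau=(\alpha'-\alpha)^2/4$. The path that follows $d$ has slack
$$(x-X_{i-1}-\alpha)(x-X_{i-1}-\alpha').$$

At the codeword of $d$ this is nonnegative. It is also the least slack there, by Lemma 7.1(b), since $|x-\mu-X_{i-1}|\le b\beta^i\le\beta^{i-1}/8$. On the other hand, if $x$ lies between two consecutive codewords and is farther than $\beta^k/4$ from both, one of these slacks is at most $-\sigma$.

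Thus, if the formula is satisfiable, some $x\in[0,X^*]$ makes all slacks nonnegative. If it is not, every $x$ within $\beta^k/4$ of $[0,X^*]$ makes some slack at most $-\sigma$.

*From tests to constraints.* In each test, delete the vertices that lie on no path from entry $0$ to an exit, and drop the test if nothing remains. Add a source, joined to entry $0$ by an arc of cost $-2\mu x+\mu^2-\tau$. The slack of a path $p$ now has the form $x^2+\sum_{e\in p}\ell_e(x)$, with each $\ell_e$ affine.

Let $W=2^{O(k)}$ bound the number of arcs on a path, the absolute slopes of the $\ell_e$, and their absolute values on $[-1,1]$. Set $\varepsilon=\sigma/(4W^4)$. Give each vertex $v$ a variable $y_v$, using $x$ itself for every source. The constraints are
$$0\le x\le X^*,\qquad z\ge x-\varepsilon x^2,$$
$$y_v\le y_u+\varepsilon\ell_e(y_u)\quad\text{for each arc }e=(u,v),$$
$$y_v\ge z-\varepsilon\sigma/2\quad\text{for each exit }v\text{ of a test}.$$

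Let $g_p$ be the composition of the increasing maps $y\mapsto y+\varepsilon\ell_e(y)$ along $p$. For $|x|\le1/2$, all intermediate values are within $\varepsilon W^2$ of $x$. Hence, for a path from a source to an exit,
$$\bigl|g_p(x)-(x-\varepsilon x^2)-\varepsilon\cdot\operatorname{slack}_p(x)\bigr|\le\varepsilon^2W^4=\varepsilon\sigma/4. \tag{4}$$

If the formula is satisfiable, take $x$ with all slacks nonnegative and $z=x-\varepsilon x^2$. Let $y_v$ be the minimum of $g_p(x)$ over paths from the source to $v$. By (4), this is a solution.

If the formula is unsatisfiable, take $\delta<\varepsilon\sigma/(48W)$ and suppose that a $\delta$-solution exists. It violates each inequality by at most $3\delta$, and some path $p$ has slack at most $-\sigma$ at its value of $x$. Products of slopes along $p$ are at most $2$. At the exit $v$ of $p$, (4) therefore gives
$$x-\varepsilon x^2-\tfrac12\varepsilon\sigma-6\delta\ \le\ y_v\ \le\ x-\varepsilon x^2-\tfrac34\varepsilon\sigma+6W\delta,$$
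which contradicts the choice of $\delta$.

There are $2^{O(k)}$ tests, each with $O(3^kSb)$ arcs. The coefficients have $k^{O(1)}$ bits, and $L=O(k^2)$ suffices. So the system has size $N=2^{O(k)}$ and can be built in time $2^{O(k)}$. An $N^{o(\log N)}$ algorithm would decide satisfiability in time $2^{o(\nu)}$. ∎

In particular, under this hypothesis no poly-log algorithm for the class of Theorem 5.2 can use $N^{o(\log N)}$ processors.

## 8. Directions for further work

Theorem 7.2 relies on a nonconvex constraint. It does not decide whether convex systems, or the linear systems of [18], can be solved in poly-log time with polynomially many processors.

For linear systems, polynomially many processors suffice when a tree decomposition of bounded width is given [18]. Our rounding step loses a factor $N^{O(1)}$ in every round, whatever the graph. We do not know whether this loss can be avoided for curved constraints of bounded tree-width.

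Finally, our bounds are polynomial or quasi-polynomial in the degrees of the constraints. It would be interesting to know whether Theorem 5.2 extends to sparse polynomials with exponents written in binary.
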